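# Strong Duality in Optimal Randomized Smoothing: An Elimination Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson, Pfrommer, and Sojoudi approximate the search for an optimal smoothing distribution by semi-infinite linear programs, and their main theorem states that these programs have no duality gap. We give a short, self-contained proof of this theorem under the same hypotheses. The constraints are imposed one at a time by mixing pairs of points. The dual multipliers are then recovered in reverse order, each by maximizing a ratio over a compact subset of Euclidean space. The proof uses no separation or minimax theorem, no topology on measures, and no form of Carathéodory's theorem. It also covers infeasible programs and yields a finitely supported optimizer for feasible ones.

## 1. Introduction

Small changes to an input can alter the prediction of a neural network (Szegedy et al., 2014), so safety-critical applications call for classifiers whose robustness can be certified. Randomized smoothing provides such certificates by averaging a classifier over noisy copies of its input (Lecuyer et al., 2019; Cohen et al., 2019).

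Anderson et al. (2022) treat the noise distribution as a decision variable. At each data point they obtain a linear program over measures, whose dual has finitely many variables. Their Theorem 2 states that the two optimal values agree, which is what allows the dual value to enter a certificate. Their proof shows that a certain cone is closed, using the Riesz representation theorem, the Banach–Alaoglu theorem, and weak-$*$ metrizability. It then invokes a conic duality theorem of Shapiro (2001).

The statement belongs to the duality theory of moment problems; see de Klerk & Laurent (2019, Corollary 1) and, for polynomial data, Tacchi (2022). That theory offers shorter routes. One applies a minimax theorem (Kneser, 1952; Sion, 1958) to the weak-$*$ compact set of probability measures. The simplest earlier route we know is the classical geometric one (cf. Glashoff & Gustafson, 1983). It uses Carathéodory's theorem to show that a convex hull is compact, strictly separates this hull from a shifted orthant, and checks that the separating hyperplane is not vertical. Both routes delegate their two substantial steps, compactness and the existence of multipliers, to other theorems.

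Another line of work replaces separation by Fourier–Motzkin elimination. Voorneveld (2024) does so for finite games. Basu et al. (2015), the closest work to ours, do so for general semi-infinite programs. There, inequalities are divided by coefficients that may approach zero, and some variables may resist elimination, so the absence of a gap requires further analysis. Two other ingredients of our argument are also classical. Kneser (1952) proves his minimax theorem by induction from the case of two functions, and the one-step extension in the Hahn–Banach theorem chooses a scalar by comparing pairs of points.

In this work, we carry out the elimination with *line segments*. The union of all segments with endpoints in a compact set is again compact, and segments are all that is needed to find one multiplier. We therefore never form a convex hull, and every multiplier can be eliminated at an arbitrarily small cost in the objective. What remains is one short lemma, applied repeatedly, that rests on the extreme value theorem.

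### 1.1. Preliminaries

We write $\mathbb{R}_+=[0,\infty)$, $\mathbf{1}_d=(1,\dots,1)\in\mathbb{R}^d$, and $\tau_x h(\epsilon)=h(x+\epsilon)$, and we set $\sup\emptyset=-\infty$. For compact $X\subseteq\mathbb{R}^d$, the symbols $\mathcal{M}(X)_+$, $\mathcal{P}(X)$, and $\mathcal{C}(X)_+$ denote the finite positive Borel measures, the Borel probability measures, and the nonnegative continuous functions on $X$. The integral $\int_X h\,d\mu$ is written $\langle h,\mu\rangle$ and is taken componentwise when $h$ is vector-valued.

Each result is restated and proved in the appendices.

## 2. Problem Formulation

### 2.1. The Smoothing Subproblems

Let $g\colon\mathbb{R}^d\to[0,1]^n$ be a soft classifier, let $(x_1,y_1),\dots,(x_N,y_N)\in\mathbb{R}^d\times\{1,\dots,n\}$ be labeled data, and let $X\subseteq\mathbb{R}^d$ be the set of allowed noise values. We need only the following parts of the assumptions of Anderson et al. (2022).

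**Assumption 1.** The set $X$ is nonempty and compact.

**Assumption 2.** Each $g_i$ is continuously differentiable.

Their programs involve a constant $C_b\ge0$, whose value plays no role in the proof. For $i\in\{1,\dots,n\}$, put

$$A_i(x,\mu)=\langle(\tau_x\nabla g_i,\,-\tau_x\nabla g_i,\,1),\mu\rangle,\qquad b_i=(C_b\mathbf{1}_d,\,C_b\mathbf{1}_d,\,-1).$$

Let $A=(A_1,\dots,A_n)$, $b=(b_1,\dots,b_n)$, and $\mathcal{K}=\mathbb{R}^d_+\times\mathbb{R}^d_+\times\{0\}$. The $j$th subproblem and its dual are

$$\hat p'_j=\sup\left\{\langle\tau_{x_j}g_{y_j},\mu\rangle-\tfrac12 : A(x_j,\mu)+b\in\mathcal{K}^n,\ \mu\in\mathcal{M}(X)_+\right\},\tag{1}$$

$$\hat d'_j=\inf\left\{-b^\top\lambda-\tfrac12 : A^*(x_j,\lambda)-\tau_{x_j}g_{y_j}\in\mathcal{C}(X)_+,\ \lambda\in-\mathcal{K}^{n*}\right\}.\tag{2}$$

Here $\mathcal{K}^{n*}=(\mathbb{R}^d_+\times\mathbb{R}^d_+\times\mathbb{R})^n$ is the dual cone, and $A^*(x,\lambda)=\sum_{i=1}^n\lambda_i^\top(\tau_x\nabla g_i,-\tau_x\nabla g_i,1)$ is the adjoint.

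### 2.2. Scalar Form

Fix $j$ and let $q=2nd$. Define $h_0=\tau_{x_j}g_{y_j}-\frac12$, and let $h_1,\dots,h_q$ be the components of the $2n$ vector-valued functions $C_b\mathbf{1}_d\pm\tau_{x_j}\nabla g_i$. By Assumption 2, the map $h=(h_0,\dots,h_q)\colon X\to\mathbb{R}^{q+1}$ is continuous. The next lemma is only a change of notation.

**Lemma 1.** *The programs (1) and (2) can be written as*

$$\hat p'_j=\sup\left\{\langle h_0,\mu\rangle : \mu\in\mathcal{P}(X),\ \langle h_k,\mu\rangle\ge0\text{ for }k=1,\dots,q\right\},\tag{3}$$

$$\hat d'_j=\inf\Big\{t\in\mathbb{R} : h_0+\sum_{k=1}^q u_kh_k\le t\text{ on }X\text{ for some }u\in\mathbb{R}^q_+\Big\}.\tag{4}$$

## 3. Eliminating One Multiplier

Write points of $\mathbb{R}^{q+1}$ as $z=(z_0,\dots,z_q)$. For $S\subseteq\mathbb{R}^{q+1}$ and $k\in\{1,\dots,q\}$, define

$$T_k(S)=\{\theta a+(1-\theta)a' : a,a'\in S,\ \theta\in[0,1]\}\cap\{z : z_k\ge0\}.$$

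These are the mixtures of two points of $S$ that satisfy the $k$th constraint. If $S$ is compact, then so is $T_k(S)$, since it is a continuous image of $S\times S\times[0,1]$ intersected with a closed set.

**Lemma 2.** *Let $S\subseteq\mathbb{R}^{q+1}$ be compact, and let $\varphi\colon\mathbb{R}^{q+1}\to\mathbb{R}$ be affine. If $\varphi<0$ on $T_k(S)$, then there is $u\ge0$ such that $\varphi(z)+uz_k\le0$ for all $z\in S$.*

The multiplier is the smallest one that works at the points where $\varphi\ge0$. If it failed at another point, then mixing that point with one where the inequality is tight would contradict the hypothesis.

## 4. Strong Duality

We impose the constraints in turn, by setting

$$S_0=h(X),\qquad S_k=T_k(S_{k-1})\quad\text{for }k=1,\dots,q.\tag{5}$$

Every point of $S_q$ comes from a feasible measure, so $z_0\le\hat p'_j$ on $S_q$. Lemma 2 carries such a bound back from $S_q$ to $S_0$, adding one multiplier at each step. On $S_0$, the bound is exactly the constraint in (4). This gives the main result.

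**Theorem 1.** *For every $j\in\{1,\dots,N\}$, we have $\hat p'_j=\hat d'_j$. If (1) is feasible, then its supremum is attained by a finitely supported measure.*

Theorem 2 of Anderson et al. (2022) is the equality $\hat p'_j=\hat d'_j$ in the feasible case. As in their statement, strict feasibility is not required.

## 5. Example

A footnote of Anderson et al. (2022) suggests that continuous differentiability almost everywhere can replace Assumption 2. For strong duality, this weakening is not valid in general, even when the gradient exists at every point.

**Proposition 1.** *Let $d=1$, $n=2$, $X=[-1,0]$, $(x_j,y_j)=(0,1)$, and $C_b=0$. There is a Lipschitz, everywhere differentiable $g\colon\mathbb{R}\to[0,1]^2$, with $g_1+g_2=1$ and with $g'$ continuous away from $0$, for which (1) is feasible and $\hat p'_j<\hat d'_j$.*

The equality of (3) and (4) does survive for piecewise affine classifiers such as ReLU networks. Appendix D gives the one change that the proof needs.

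## 6. Conclusions and Future Work

We have derived strong duality for the optimal smoothing subproblems from two-point mixtures and the extreme value theorem. The construction is intended as a proof and is not an efficient algorithm. In particular, it bounds the support of an optimizer by $2^q$ points, whereas a bound linear in $q$ is classical (de Klerk & Laurent, 2019, Section 1.2). It also makes no claim that the dual infimum is attained, a question studied for moment problems by Halaseh et al. (2026). It would be useful to know for which classifiers the ratios in the proof of Lemma 2 give effective bounds on the multipliers.

## A. Supplementary Materials for Section 2 (Problem Formulation)

**Lemma 1.** *The programs (1) and (2) can be written as (3) and (4).*

*Proof.* The last coordinate of $A_i(x_j,\mu)+b_i\in\mathcal{K}$ says that $\mu(X)=1$. Given this, the other coordinates say that $\langle C_b\mathbf{1}_d\pm\tau_{x_j}\nabla g_i,\mu\rangle\ge0$, and the objective equals $\langle h_0,\mu\rangle$. This is (3).

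The elements of $-\mathcal{K}^{n*}$ have blocks $\lambda_i=(-\alpha_i,-\beta_i,s_i)$, with $\alpha_i,\beta_i\in\mathbb{R}^d_+$ and $s_i\in\mathbb{R}$. List the entries of the $\alpha_i$ and $\beta_i$ as $u\in\mathbb{R}^q_+$, in the order matching $h_1,\dots,h_q$. The dual objective is

$$t=-b^\top\lambda-\tfrac12=C_b\sum_k u_k+\sum_i s_i-\tfrac12,$$

so $(u,t)$ ranges over all of $\mathbb{R}^q_+\times\mathbb{R}$. Since $A^*(x_j,\lambda)+b^\top\lambda=-\sum_ku_kh_k$, we have

$$A^*(x_j,\lambda)-\tau_{x_j}g_{y_j}=t-h_0-\sum_k u_kh_k.$$

This function is continuous, so (2) is (4). □

## B. Supplementary Materials for Section 3 (Eliminating One Multiplier)

**Lemma 2.** *Let $S\subseteq\mathbb{R}^{q+1}$ be compact, and let $\varphi\colon\mathbb{R}^{q+1}\to\mathbb{R}$ be affine. If $\varphi<0$ on $T_k(S)$, then there is $u\ge0$ such that $\varphi(z)+uz_k\le0$ for all $z\in S$.*

*Proof.* If the compact set $P=\{z\in S:\varphi(z)\ge0\}$ is empty, take $u=0$. Otherwise, note that $z_k<0$ on $P$, because a point of $S$ with $z_k\ge0$ lies in $T_k(S)$. Hence

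$$u=\max_{z\in P}\frac{\varphi(z)}{-z_k}\ge0$$

is attained at some $a\in P$. The affine function $\psi(z)=\varphi(z)+uz_k$ satisfies $\psi\le0$ on $P$ and $\psi(a)=0$.

Suppose that $\psi(z)>0$ for some $z\in S$. Then $z\notin P$, so $\varphi(z)<0$, which forces $z_k>0$. As $a_k<0$, the segment from $a$ to $z$ contains a point $w$ with $w_k=0$. Then $w\in T_k(S)$ and $\varphi(w)=\psi(w)\ge0$, a contradiction. □

## C. Supplementary Materials for Section 4 (Strong Duality)

**Theorem 1.** *For every $j\in\{1,\dots,N\}$, we have $\hat p'_j=\hat d'_j$. If (1) is feasible, then its supremum is attained by a finitely supported measure.*

*Proof.* The sets $S_0,\dots,S_q$ in (5) are compact. Every $z\in S_k$ satisfies $z_1,\dots,z_k\ge0$ and equals $\langle h,\mu\rangle$ for some finitely supported $\mu\in\mathcal{P}(X)$. This follows by induction, since point masses give the case $k=0$ and both properties are preserved by mixing. For $k=q$, these measures are feasible in (3). Therefore

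$$\sup_{z\in S_q}z_0\le\hat p'_j\le\hat d'_j,\tag{6}$$

where the second inequality comes from integrating the constraint in (4) against any feasible measure.

Let $t\in\mathbb{R}$ be any upper bound for $z_0$ on $S_q$, and let $\delta>0$. The affine function $\varphi_q(z)=z_0-t$ is nonpositive on $S_q$. For $k=q,q-1,\dots,1$, the function $\varphi_k-\delta$ is negative on $S_k=T_k(S_{k-1})$, so Lemma 2 gives $u_k\ge0$ such that

$$\varphi_{k-1}(z):=\varphi_k(z)-\delta+u_kz_k$$

is nonpositive on $S_{k-1}$. The final inequality, $\varphi_0\le0$ on $h(X)$, reads

$$h_0+\sum_{k=1}^q u_kh_k\le t+q\delta\quad\text{on }X.$$

Thus $\hat d'_j\le t+q\delta$. Since $t$ and $\delta$ were arbitrary, $\hat d'_j\le\sup_{z\in S_q}z_0$, and equality holds throughout (6).

If (1) is feasible, the common value exceeds $-\infty$, so the compact set $S_q$ is nonempty. A point maximizing $z_0$ on $S_q$ then supplies a finitely supported optimizer. □

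## D. Supplementary Materials for Section 5 (Example)

The proof of Theorem 1 does not depend on this appendix.

**Proposition 1.** *Let $d=1$, $n=2$, $X=[-1,0]$, $(x_j,y_j)=(0,1)$, and $C_b=0$. There is a Lipschitz, everywhere differentiable $g\colon\mathbb{R}\to[0,1]^2$, with $g_1+g_2=1$ and with $g'$ continuous away from $0$, for which (1) is feasible and $\hat p'_j<\hat d'_j$.*

*Proof.* Let $v(0)=1$ and

$$v(s)=\max\{1-|s|,0\}\,\big(1+|s|+\sin(1/s)\big)\quad\text{for }s\ne0.$$

This function is bounded, nonnegative, and continuous away from $0$. Its sine term is odd, so $\int_{\mathbb{R}}v=\int_{-1}^1(1-s^2)\,ds=\frac43$. Hence $g_1(x)=\frac34\int_{-\infty}^xv$ and $g_2=1-g_1$ are Lipschitz with values in $[0,1]$. Near $0$ we have $v(s)=1+\sin(1/s)+O(|s|)$ and

$$\int_0^x\sin(1/s)\,ds=x^2\cos(1/x)-\int_0^x2s\cos(1/s)\,ds=O(x^2).$$

It follows that $g_1'=\frac34v$ everywhere, including at $0$.

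Each of $h_1,\dots,h_4$ equals $\pm\frac34v$, and both signs occur, so the primal constraints say that $\langle v,\mu\rangle=0$. Since $v(-1)=0$ and $v>0$ on $(-1,0]$, the only feasible measure is the point mass at $-1$. Thus $\hat p'_j=-\frac12$.

By the identity in Appendix A, any feasible point of (2) with value $t$ satisfies the inequality in (4). Along $s_r=-1/(\pi/2+2\pi r)$, $r\in\mathbb{N}$, we have $s_r\to0$ and $v(s_r)\to0$. Passing to the limit in that inequality gives $t\ge g_1(0)-\frac12$. Therefore $\hat d'_j-\hat p'_j\ge g_1(0)>0$. □

**Remark (piecewise affine classifiers).** Suppose that $g$ is continuous and piecewise affine, and that $\nabla g$ is defined everywhere as a Borel function with finitely many values. Then (3) and (4) still have the same value. To see this, let $S_0$ in (5) be the closure of $h(X)$, which is compact. Because $(h_1,\dots,h_q)$ takes finitely many values, each point of $S_0$ is a limit of points of $h(X)$ with the same last $q$ coordinates. By mixing, each $z\in S_q$ is a limit of vectors $\langle h,\mu\rangle$, with $\mu\in\mathcal{P}(X)$, whose last $q$ coordinates equal those of $z$. These measures are feasible, so (6) holds. The backward pass through Lemma 2 is unchanged, and it gives the reverse inequality because $h(X)\subseteq S_0$.
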